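# When Can Fallible Experiments Be Reused? Complete Certificates, Necessary Refusal, and Expectation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

An archive of experiments can certify a causal effect in a new setting when every study has been audited correctly. In a large archive, some audits will be wrong. We determine when reuse remains possible if each study is invalid independently with probability $\eta$ and invalid studies may report anything. We introduce certificates whose cost is a weighted union bound over groups of studies, and prove that they are complete. The smallest error probability of any rule is at most the optimal cost at rate $\eta$, and at least half the optimal cost at a rate of order $\eta/\log(1/\eta)$. This holds for arbitrary compact mechanism sets, nonconvex model classes, and general noise. There is no loss in tolerance and no dependence on archive size or dimension. The logarithm is necessary. For symmetric convex models, reuse is governed by the fractional Kahn–Kalai expectation threshold of the groups of studies on which the conclusion depends. We also determine, up to logarithms, how many labelled studies calibration requires. The main tool is a new comparison theorem: deleting each element of a $q$-spread random set with probability $\rho$ leaves a set dominated by a product measure of density $O(q\log(8/\rho))$.

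## 1 Introduction

Larger archives offer more evidence and more opportunities for error. A report may omit a moderator, misdescribe its control arm, or conceal a failure of randomization. An analyst may know roughly how often this happens without knowing which studies are affected. The practical question is whether such an archive still supports a target effect.

Consider a health agency comparing two treatments through hundreds of indirect trials. Suppose that the comparison survives the removal of any fifty trials, and almost always survives the removal of a random half. These checks appear to rule out a problem caused by a few percent of invalid studies. They do not. We show that an archive can pass both checks while an arbitrarily small invalidity rate defeats every rule.

Anonymous (2026), hereafter the source paper, gives a reuse certificate based on sets of possible mechanisms. Its guarantee requires all of these sets to be correct at once. In its experiments, calibrating studies individually gives joint coverage of 0.0585 with 64 sources, and joint calibration uses 199 fully labelled archives. It leaves the necessary amount of calibration data open. Its matching minimax bound concerns a single source location, so a refusal need not mean that reuse is impossible.

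We drop joint correctness and characterize what remains possible. Let $\varepsilon^*(\eta,\delta)$ be the minimax probability of missing the target by at least $\delta$. Let $\Phi_\delta(q)$ be the least cost of a certificate in which a group of $j$ studies has price $q^j$. Our main result is

$$
\tfrac12\,\Phi_\delta\!\left(\frac{\eta}{1200\log(16/\eta)}\right)\ \le\ \varepsilon^*(\eta,\delta)\ \le\ \Phi_\delta(\eta).
$$

Our contributions are:

(i) **A complete certificate.** The inequality holds archive by archive and against all rules. Its logarithm cannot be improved.

(ii) **An explicit criterion.** For symmetric convex models with known mechanisms, the relevant quantity is a fractional expectation threshold. Breakdown counts and stability under random deletion do not decide reuse.

(iii) **The amount of calibration.** Up to logarithms, the number of labelled studies needed is the reciprocal of the largest rate at which a cheap certificate exists.

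(iv) **An optimal-order thinning theorem.** We compare dependent and independent random sets with logarithmic dependence on the deletion probability. The existing kernel method gives reciprocal dependence.

Section 2 reviews earlier work. Sections 3–4 define the problem and the rule. Section 5 states the results, Section 6 tests their sharpness, and Section 7 discusses their scope. The appendices contain the proofs.

## 2 Literature Review

Three strands of work are relevant. The first is optimal recovery. For convex classes in Gaussian noise, a two-point modulus determines the minimax risk of a linear functional (Donoho, 1994; Armstrong & Kolesár, 2018). Cai & Low (2004) treat unions of convex classes. These results take every observation to be valid.

The second is robust inference. Contamination theory treats repeated draws from one distribution (Huber, 1965; Chen et al., 2016). Guarantees for distinct measurements use conditions such as restricted isometry or a valid majority (Candès & Tao, 2005; Kang et al., 2016). Deletion diagnostics measure sensitivity to small subsets (Broderick et al., 2020). We seek a necessary and sufficient condition for an arbitrary fixed archive.

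The third concerns thresholds of random sets (Kahn & Kalai, 2007; Talagrand, 2010). Thresholds agree with first-moment predictions up to a logarithm of the set size (Alweiss et al., 2021; Frankston et al., 2021; Park & Pham, 2024). Pham (2025) shows that a fraction $1-\rho$ of a linear weight can be captured at density overhead $O(\log(1/\rho))$. Li (2026) proves that a spread set can be covered by two coupled product-distributed sets. Fang & Wang (2026) use his kernel to prove stochastic domination after thinning.

Our proof builds on two ideas from this last strand. Lemma A.1 extends the Li–Fang–Wang argument from bits to ordered labels. Lemma A.3 is an inequality-constrained version of the entropy coupling that Hua, Song & Tudose (2026, Proposition 3.3) use for Talagrand's Gaussian convexity problem. To our knowledge, the logarithmic thinning theorem and the statistical characterization are new.

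## 3 Decision Problem

### 3.1 Experiments, worlds, and target

The archive has studies $i\in[K]=\{1,\dots,K\}$ with reported effects $Y_i$. A *world* $\theta\in\Theta$ specifies a target effect $\tau_\star(\theta)$. It also specifies the set $E_i(\theta)\subset\mathbb R$ of noise-free values that study $i$ can report if it is valid.

In the source paper's model, a world is a pair $(\mu,m_\star)$ consisting of an effect surface and a target mechanism in $U_\star$. With mechanism sets $U_i$ and bias envelopes $\beta_i$,

$$
\tau_\star(\theta)=\mu(m_\star),\qquad E_i(\theta)=\mu(U_i)+[-\beta_i,\beta_i].
$$

Any probability that $U_\star$ itself is wrong must be added to the error bounds below.

Write $\mathsf B_p$ for the law of a random subset that contains each element independently with probability $p$. A random set is *dominated by* $\mathsf B_p$ if it can be coupled to lie inside a set with that law. It is *$q$-spread* if it contains each fixed set $J$ with probability at most $q^{|J|}$. Spread sets may have strongly dependent coordinates.

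### 3.2 Assumptions and their scope

All probabilities are conditional on the study records.

**Assumption 3.1 (Compact model).** *$\Theta$ is a compact metric space, $\tau_\star$ is continuous, and each $E_i$ has nonempty values and a compact graph.*

By Arzelà–Ascoli, this holds for the source paper's smooth surfaces once a finite effect range is declared. The range does not enter our constants.

**Assumption 3.2 (Studywise validity).** *There are an unobserved set $S\sim\mathsf B_\eta$, with $0<\eta<1$, and a noise vector $\xi$ such that $Y_i-\xi_i\in E_i(\theta)$ for every $i\notin S$.*

Subject to this constraint, the reports may depend arbitrarily on $(\theta,S,\xi)$.

**Assumption 3.3 (Declared noise class).** *Given $S$, the law of $\xi$ belongs to a nonempty, convex, weakly compact set $\mathcal N$ of laws on $\mathbb R^K$.*

One example is a single Gaussian law. Another is the class $\mathcal N_s$ of mixtures of product laws satisfying $\mathbb Ee^{t\xi_i}\le e^{t^2s_i^2/2}$ for all $t$. This covers the source paper's independent sub-Gaussian noise. Allowing mixtures does not change worst-case error, which is linear in each conditional noise law.

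The benchmark is

$$
\varepsilon^*(\eta,\delta)=\inf_{\widehat\tau}\ \sup\ \mathbb P\{|\widehat\tau(Y)-\tau_\star(\theta)|\ge\delta\},\qquad \delta>0.
$$

The infimum covers all measurable, possibly randomized rules. The supremum covers all worlds and all laws satisfying Assumptions 3.2–3.3. If $\varepsilon^*>\varepsilon$, no procedure can guarantee an accurate release with probability $1-\varepsilon$.

## 4 Operational Transport and Refusal

### 4.1 Certificates and release

A *scenario* $\omega=(\theta,x,A)$ proposes a world, a noise vector, and a set of invalid studies. It *explains* $y$ if $y_i-x_i\in E_i(\theta)$ for all $i\notin A$. Two scenarios *conflict* if they explain a common $y$ and their targets differ by at least $2\delta$.

A *certificate* consists of weights $w_\theta(J)\ge0$, for $J\subseteq[K]$, and a bounded continuous score $h(\omega)\ge0$ with $\{h\le1\}$ compact. It must satisfy

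$$
h(\omega)+h(\omega')>2\quad\text{whenever }\omega,\omega'\text{ conflict},\tag{4.1}
$$

$$
\sup_{P\in\mathcal N}\int h(\theta,x,A)\,P(dx)\ \le\ \sum_{J\subseteq A}w_\theta(J)\quad\text{for all }\theta,A.\tag{4.2}
$$

Its *cost at rate $q$* is

$$
\sup_\theta\sum_{J\subseteq[K]}w_\theta(J)\,q^{|J|}.
$$

Let $\Phi_\delta(q)$ be the infimum of this cost over certificates. Joint calibration corresponds to charging every singleton, at cost of order $Kq$. A general certificate can charge only those groups whose joint failure matters.

The *certified region* is

$$
\mathcal R(y)=\{\tau_\star(\theta):\ \omega=(\theta,x,A)\text{ explains }y,\ h(\omega)\le1\}.
$$

The estimate is the midpoint of its convex hull, or zero if it is empty.

### 4.2 Refusal and witnesses

A *refusal witness at rate $q$* is a random pair of scenarios. Each member must satisfy two conditions:

- Given its world, its invalid set is $q$-spread.
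- Given its world and invalid set, its noise law belongs to $\mathcal N$.

The *strength* of the witness is the probability that the pair conflicts. Checking the first condition requires only counting how often each group is used. Put

$$
q_\eta=\frac{\eta}{1200\log(16/\eta)}.
$$

**Algorithm 1. Ideal reuse from a fallible archive**

*Require:* model, noise class, rate $\eta$, tolerance $\delta$, and error budget $\varepsilon$.

1. If a certificate has cost at most $\varepsilon$ at rate $\eta$, **return** TRANSPORT with its estimate and region.
2. Otherwise **return** REFUSE with a strongest witness at rate $q_\eta$. Strength above $2\varepsilon$ proves that no rule meets the requirement.

## 5 Main Results

Theorem 5.1 validates the certificate, and Theorem 5.2 shows that it is complete. Theorem 5.3 supplies the comparison behind completeness. The remaining results give an explicit criterion and a calibration requirement.

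### 5.1 Finite-sample validity

**Theorem 5.1 (Validity under dependent failures).** *Suppose that a certificate has cost $c$ at rate $q$. Let Assumptions 3.1–3.3 hold, except that $S$ may be any $q$-spread set. With probability at least $1-c$, the certified region contains $\tau_\star$ and the estimate has error less than $\delta$.*

The proof uses only Markov's inequality. It makes no use of independence, so one might expect it to be very conservative in large archives.

### 5.2 Completeness

**Theorem 5.2 (Characterization of reuse).** *Under Assumptions 3.1–3.3:*

*(a) For every $q>0$, $\Phi_\delta(q)$ is the maximum strength of a refusal witness at rate $q$.*

*(b) For every $\eta\in(0,1)$ and $\delta>0$,*

$$
\tfrac12\,\Phi_\delta(q_\eta)\ \le\ \varepsilon^*(\eta,\delta)\ \le\ \Phi_\delta(\eta).\tag{5.1}
$$

The same tolerance, mechanism sets, and noise class appear on both sides. Suppose that some rule has error below $\varepsilon$ under independent failures at rate $\eta$. Then a certificate has error below $2\varepsilon$ under *every* $q_\eta$-spread failure law. Independence of failures is therefore worth at most a factor $O(\log(16/\eta))$ in the tolerable rate, however large the archive is.

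Part (a) is a duality argument. The difficulty is in part (b), because a witness has dependent failures and is not a legal instance of the model. Nor can its invalid sets simply be enlarged to product sets at a dimension-free cost.

We instead move responsibility between the two scenarios. Given their invalid sets $A,A'$, draw independent $R,R'\sim\mathsf B_{\eta/2}$ and put

$$
\widetilde A=(A\setminus R)\cup R',\qquad \widetilde A'=(A'\setminus R')\cup R.\tag{5.2}
$$

The union still contains $A\cup A'$, so the conflict survives. The next theorem makes both new sets legal.

### 5.3 Thinning a spread set

**Theorem 5.3 (Logarithmic thinning).** *Let $S$ be a $q$-spread subset of a finite set. Let $R\sim\mathsf B_\rho$ be independent of $S$, where $0<\rho<1$. Then $S\setminus R$ is dominated by $\mathsf B_p$, with*

$$
p=\min\{1,\ 600\,q\log(8/\rho)\}.
$$

The order is optimal for $\rho\le1/2$. If $S$ is one uniformly chosen element among $1/q$, domination forces $p\ge1-\rho^{q}$.

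The kernel method of Li (2026) and Fang & Wang (2026) gives density of order $q/\rho$ (Corollary A.2). It would yield (5.1) only with $q_\eta$ of order $\eta^2$. For sets of size at most $k$, taking $\rho=1/(2k)$ in Theorem 5.3 recovers the $O(q\log k)$ threshold bound of Frankston et al. (2021).

### 5.4 An explicit criterion

An *interval archive* has no noise, so all uncertainty about valid studies lies in the sets $E_i$. For such archives, (4.1)–(4.2) reduce to linear constraints on the weights.

At a fixed invalidity rate, noisy archives reduce to interval archives. Let $\varepsilon^*_{[z]}$ be the minimax error of the interval archive with sets $E_i(\theta)+[-zs_i,zs_i]$.

**Proposition 5.4 (Noise acts as an envelope).** *Suppose that $s_i>0$ and $\mathsf N(0,\operatorname{diag}(s_i^2))\in\mathcal N\subseteq\mathcal N_s$. For $\eta<1/3$ and $z=\sqrt{2\log(2/\eta)}$,*

$$
\varepsilon^*_{[\eta]}(\eta,\delta)\ \le\ \varepsilon^*(2\eta,\delta)\ \le\ \varepsilon^*_{[z]}(3\eta,\delta).
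$$

Now consider an interval archive with known mechanisms. Its worlds are surfaces in a compact convex class $\mathcal F=-\mathcal F$, and $E_i(\mu)=[\mu(m_i)\pm\beta_i]$. A set $I$ of studies is *$\delta$-blocking* if some $\mu\in\mathcal F$ satisfies

$$
\mu(m_\star)\ge\delta,\qquad |\mu(m_i)|\le\beta_i\quad(i\notin I).
$$

Without the studies in $I$, the archive cannot distinguish this surface from zero. Define

$$
\phi_\delta(q)=\min\Big\{\sum_Jw_Jq^{|J|}:\ w\ge0,\ \sum_{J\subseteq I}w_J\ge1\text{ for every $\delta$-blocking }I\Big\}.
$$

The rate at which $\phi_\delta$ reaches $1/2$ is the fractional expectation threshold of the blocking sets.

**Theorem 5.5 (Expectation-threshold criterion).** *For these archives,*

$$
\tfrac12\,\phi_{2\delta}(q_\eta)\ \le\ \varepsilon^*(\eta,\delta)\ \le\ \phi_\delta(2\sqrt\eta).
$$

Thus, up to factors of two in tolerance and error, a sequence of archives tolerates a positive invalidity rate exactly when its blocking sets have a cheap cover at a positive rate.

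### 5.5 The amount of calibration

Suppose that $\eta$ is unknown. Checking $n\ge1$ further studies gives $n$ independent Bernoulli$(\eta)$ invalidity labels, independent of the archive. An *audited rule* may refuse, but must release if none of these studies is invalid. It is *$\varepsilon$-safe* if, for every $\eta$, it releases an estimate with error at least $\delta$ with probability at most $\varepsilon$.

**Corollary 5.6 (Label complexity).** *If $\Phi_\delta(q)<\varepsilon$, an $\varepsilon$-safe audited rule exists whenever $n\ge q^{-1}\log(1/\varepsilon)$. Conversely, if such a rule exists with $n$ labels, then*

$$
\Phi_\delta\!\left(\frac1{2400\,n\log(32n)}\right)\le4\varepsilon.
$$

In this model, the unit of calibration is a study. Archive size matters only through $\Phi_\delta$.

## 6 Worked Archives

Join two treatments by $r$ internally disjoint chains, each containing $\ell$ comparisons. Each comparison is studied $c$ times without noise. Treatment means lie in $[-\ell,\ell]$, a valid study reports a difference of adjacent means, and the target is the difference between the endpoints. This is a symmetric convex model with linear effect surfaces.

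**Proposition 6.1 (Limits of simpler criteria).**

*(a) Let $c=1$. Every blocking set has at least $r$ studies. If each study is deleted independently with probability $1/2$, the target remains identified with probability $1-(1-2^{-\ell})^r$. Nevertheless, $\varepsilon^*(\eta,1/2)\ge1/2$ for every $r$ whenever $q_\eta\ge1/\ell$.*

*(b) Let $c=2$ and let $\ell\ge3$ be odd. Then $\Phi_{1/2}(2/(\ell+1))=1$ for every $r$. At $\eta=(\log\ell)/(8\ell)$, however, $\varepsilon^*(\eta,1/2)\to0$ as $r\to\infty$.*

Taking first $\ell$ and then $r$ large in part (a) gives the example in the introduction. Part (b) shows that $q_\eta$ in (5.1) cannot have larger order than $\eta/\log(1/\eta)$.

Part (b) also explains the square root in Theorem 5.5. With $r=1$, charging the $\ell$ duplicate pairs gives $\phi_{1/2}(q)\le\ell q^2$. Yet (5.1) gives error at least $1/2$ at a rate of order $(\log\ell)/\ell$. Hence $\sqrt\eta$ cannot be replaced by $O(\eta^a)$ for any $a>1/2$.

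## 7 Discussion

Joint correctness of an archive is unnecessary for reuse. What matters is whether the explanations of a wrong answer can be spread across many groups of studies. If they can, a witness proves that refusal is necessary. If they cannot, a weighted union bound certifies the target. The two conclusions are separated by a logarithm of the invalidity rate and a factor of two in error.

Three limits remain. First, the failure bound must hold conditionally on the study records. Calibration on average over records does not supply this by itself. Second, the lower bounds allow invalid reports to be coordinated, and more restrictive error models may permit more reuse. Third, the results are information-theoretic. Certificates can have exponential size, and we give no efficient algorithm for finding them. The numerical constants have not been optimized.

## A Proof of the Thinning Theorem

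Notation in this appendix is local. We use two classical results.

- **Strassen (1965).** On a finite partially ordered set, if $\mathbb P(X\in D)\ge\mathbb P(X'\in D)$ for every down-set $D$, then some coupling has $X\le X'$.
- **Prékopa–Leindler (Prékopa, 1973).** Let $0<\lambda<1$. If nonnegative measurable functions satisfy $f(\lambda x+(1-\lambda)y)\ge f_1(x)^\lambda f_0(y)^{1-\lambda}$ for all $x,y$, then $\int f\ge(\int f_1)^\lambda(\int f_0)^{1-\lambda}$. In particular, integrating out coordinates preserves log-concavity.

### A.1 Ordered labels

**Lemma A.1.** *Suppose that $\mathbb P(J\subseteq S)\le\prod_{i\in J}q_i$ for all $J\subseteq[K]$, where $q_i>0$. Let the variables $V_i$ be independent of one another and of $S$, with*

$$
\mathbb P(V_i\le u)=\frac{u}{u+q_i(1-u)},\qquad 0\le u\le1.
$$

*Then $(S,V)$ can be coupled with a uniform vector $U\in[0,1]^K$ so that $U_i\le V_i$ for all $i\in S$.*

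*Proof.* Fix $n\ge2$ and put $\bar U_i=\lceil nU_i\rceil$ and $\bar V_i=\lceil nV_i\rceil$. Their distribution functions $F_k=k/n$ and $G_{ik}$ satisfy

$$
1/G_{ik}-1=q_i(1/F_k-1).
$$

On $[n]$, define $e_k=\mathbf 1_{[k]}/F_k$ and $e'_{ik}=\mathbf 1_{[k]}/G_{ik}$. Under the law of $\bar U_i$, we have $\mathbb Ee_ke_l=1/F_{\max(k,l)}$. The same identity holds for $e'_{ik}$ and $G_{ik}$ under the law of $\bar V_i$. With $d_k=1/F_k-1/F_{k+1}$, the functions

$$
\chi_k=\frac{e_k-e_{k+1}}{\sqrt{d_k}},\qquad \psi_{ik}=\frac{e'_{ik}-e'_{i,k+1}}{\sqrt{q_id_k}}\qquad(1\le k<n),
$$

together with $\chi_0=\psi_{i0}=1$, are therefore orthonormal bases for the respective laws.

Define a linear map by $T_ie'_{ik}=e_k$. It fixes constants and sends $\psi_{ik}$ to $q_i^{-1/2}\chi_k$ for $k\ge1$. The tensor product $T=\bigotimes_iT_i$ sends the indicator of each box $\{v:v\le z\}$ to a multiple of itself. The functions supported on a down-set $D\subseteq[n]^K$ are spanned by the indicators of the boxes inside $D$. Hence $T$ preserves support in $D$.

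Fix such a $D$. Let $v^S$ be $v$ with its coordinates outside $S$ raised to $n$. Put $f=\mathbf 1_{D^c}$ and $g_S(v)=\mathbf 1_D(v^S)$. The function $g_S$ is supported on $D$ and depends only on coordinates in $S$.

Write $a=\mathbb Ef(\bar U)$. For each fixed value of $S$, write $b_S=\mathbb Eg_S(\bar V)$, and let $b=\mathbb Eb_S$. Expand $f$ in the product $\chi$-basis and $g_S$ in the product $\psi$-basis. Since $f\cdot Tg_S=0$,

$$
0=ab_S+\sum_{\kappa\ne0}\mathbf 1\{\operatorname{supp}\kappa\subseteq S\}\,\widehat f(\kappa)\,\widehat g_S(\kappa)\prod_{i\in\operatorname{supp}\kappa}q_i^{-1/2}.
$$

Average over $S$ and apply Cauchy–Schwarz jointly in $(S,\kappa)$. The spread condition cancels the product, and Parseval gives

$$
(ab)^2\le\Big(\sum_{\kappa\ne0}\widehat f(\kappa)^2\Big)\,\mathbb E\,b_S(1-b_S)\le a(1-a)\,b(1-b).
$$

Thus $a+b\le1$, which says that $\mathbb P(\bar V^S\in D)\le\mathbb P(\bar U\in D)$. Strassen's theorem gives a coupling with $\bar U\le\bar V^S$. Sampling the unrounded variables conditionally gives $U_i\le V_i+1/n$ on $S$. Take a weak subsequential limit as $n\to\infty$. □

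**Corollary A.2 (Binary case; Li, Fang–Wang).** *Under the same hypothesis, delete each $i$ from $S$ independently with probability $d_i\in(0,1)$. The remaining set is dominated by a set with independent coordinates and inclusion probabilities at most $q_i/d_i$.*

*Proof.* Choose $u_i$ with $u_i/(1-u_i)=q_i(1-d_i)/d_i$. Then $\mathbb P(V_i\le u_i)=1-d_i$ and $u_i\le q_i/d_i$. In the coupling of Lemma A.1, $\{i\in S:V_i\le u_i\}\subseteq\{i:U_i\le u_i\}$. □

### A.2 Log-concave conditional laws

Below, $A$ ranges over the sets with $\nu_A=\mathbb P(S=A)>0$.

**Lemma A.3.** *Let $X$ be a bounded random vector with density $g$. Suppose that some coupling with $S$ has $\mathbb E[X_i\mid S=A]<c$ whenever $i\in A$. Then there is a coupling in which these conditional means are at most $c$ and the density of $X$ given $S=A$ is $gh_A$, where $h_A$ is positive, bounded, and log-concave.*

*Proof.* Consider the closed cone of parameters $(a,b)$ with $a_{Ai}\ge0$ for $i\in A$ and $\sum_A\nu_Ab_A=0$. Put

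$$
\ell_A(x)=b_A+\sum_{i\in A}a_{Ai}(c-x_i),\qquad \Psi(a,b)=\mathbb E\log\sum_A\nu_Ae^{\ell_A(X)}.
$$

The function $M(a,b)=\mathbb E\max_A\ell_A(X)$ is continuous and positively homogeneous. If $a\ne0$, the given coupling shows that $M\ge\mathbb E\ell_S(X)>0$. If $a=0$ and $b\ne0$, then $M=\max_Ab_A>0$. Since $\Psi\ge M+\log\min_A\nu_A$, the function $\Psi$ is coercive on the cone and attains its minimum.

At a minimizer, set

$$
\pi_A(x)=\frac{\nu_Ae^{\ell_A(x)}}{\sum_B\nu_Be^{\ell_B(x)}}.
$$

Stationarity in $b$ makes $\mathbb E\pi_A(X)$ proportional to $\nu_A$. Both sum to one, so they are equal. Optimality in $a_{Ai}$ gives $\mathbb E[\pi_A(X)(c-X_i)]\ge0$.

Given $X$, draw $S=A$ with probability $\pi_A(X)$. This coupling has the required marginals and conditional means. The function $h_A=\pi_A/\nu_A$ is log-concave because log-sum-exp is convex. □

### A.3 Proof of Theorem 5.3

Assume that $600q\log(8/\rho)<1$, since otherwise there is nothing to prove. Put

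$$
t=4\log(8/\rho),\qquad Z=\frac1{10e^2q}.
$$

Then $t>8$ and $2t/Z\le600q\log(8/\rho)<1$.

**Step 1: small conditional means.** Apply Lemma A.1 with all $q_i=q$. For $i\in A$,

$$
\mathbb E[\sqrt{U_i}\mid S=A]\le\mathbb E\sqrt{V_i}\le\int_0^\infty\frac{q}{x^2+q}\,dx=\frac\pi2\sqrt q<\sqrt{2.49\,q}.
$$

The vector $(\sqrt{U_i})_i$ has the log-concave density $\prod_i2x_i$ on the unit cube. Recouple it with $S$ by Lemma A.3, using $c=\sqrt{2.49q}$. Its conditional densities are now log-concave.

If $W\ge0$ has a log-concave density, its survival function $\bar F$ is log-concave with $\bar F(0)=1$. Hence $\bar F(u+v)\le\bar F(u)\bar F(v)$. Integrating over $u,v\ge0$ gives $\mathbb EW^2\le2(\mathbb EW)^2$. In the new coupling, therefore,

$$
\mathbb E[U_i\mid S=A]<5q\qquad(i\in A).\tag{A.1}
$$

**Step 2: joint exponential tails.** Let $F$ be the distribution function with density $\min(x,1)/Z$ on $(0,Z+\frac12)$, and put $X_i=F^{-1}(U_i)$. The function $F^{-1}$ is increasing and concave, and $F(1/e)=5q$. Jensen's inequality and (A.1) give $\mathbb E[X_i\mid S=A]<1/e$ for $i\in A$.

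Recouple $X$ and $S$ by Lemma A.3 with $c=1/e$. The coordinates of $X$ remain independent unconditionally. We claim that for $J\subseteq A$ and $u\ge2$,

$$
\mathbb P(X_i>u\text{ for all }i\in J\mid S=A)\le e^{-u|J|/2}.\tag{A.2}
$$

Let $f$ be the conditional density. Define $f_0(x)=f(x)/\prod_{i\in J}\min(x_i,1)$ on the open cube $(0,Z+\frac12)^K$, and set $f_0=0$ elsewhere. The division cancels factors of the product density, so $f_0$ is bounded and log-concave. Jensen's inequality gives

$$
\int f_0\ \ge\ \mathbb E\Big[\prod_{i\in J}X_i^{-1}\,\Big|\,S=A\Big]\ \ge\ \prod_{i\in J}\mathbb E[X_i\mid S=A]^{-1}\ \ge\ e^{|J|}.
$$

Let $C=\{x:x_i>u\text{ for all }i\in J\}$ and $\lambda=1/u$. If $x,y$ lie in the cube and $x\in C$, then $z=\lambda x+(1-\lambda)y$ has $z_i>1$ on $J$. Consequently,

$$
f(z)=f_0(z)\ge f_0(x)^\lambda f_0(y)^{1-\lambda}=f(x)^\lambda f_0(y)^{1-\lambda}.
$$

Prékopa–Leindler with $f_1=f\mathbf 1_C$ gives $1\ge(\int_Cf)^\lambda e^{(1-\lambda)|J|}$. Thus $\int_Cf\le e^{-(u-1)|J|}$, which proves (A.2).

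**Step 3: from tails to domination.** Define the level $N_i=\min\{k\ge0:X_i\le2^kt\}$, which has finite range. Given $(S,X)$, put each $i$ in a set $T$ independently with probability $4^{-N_i}$. Unconditionally, $T$ has independent coordinates, and

$$
\mathbb P(i\in T)\le\sum_{k\ge0}4^{-k}\,\frac{2^kt}{Z}=\frac{2t}Z\le p.\tag{A.3}
$$

Now condition on $S=A$ and consider the random set of pairs

$$
\Lambda=\{(i,N_i):i\in A,\ N_i\ge1\}.
$$

It never contains two pairs with the same index. Fix $J\subseteq A$ and levels $k_i\ge1$ for $i\in J$. Let $P$ be the conditional probability that $\Lambda$ contains every pair $(i,k_i)$, and put $n_k=|\{i\in J:k_i\ge k\}|$.

By (A.2), $P\le\exp(-2^{k-2}tn_k)$ for each $k\ge1$. Raise this inequality to the power $2^{-k}$ and multiply over $k$:

$$
P\le\exp\Big(-\frac t4\sum_{k\ge1}n_k\Big)=\prod_{i\in J}(\rho/8)^{k_i}.
$$

The set $A\setminus T$ is obtained by deleting each pair $(i,k)$ from $\Lambda$ independently with probability $4^{-k}$ and then forgetting levels. By Corollary A.2, the surviving pairs are dominated by independent inclusions with probabilities at most $(\rho/2)^k$. Since $\sum_{k\ge1}(\rho/2)^k\le\rho$, the set $A\setminus T$ is conditionally dominated by $\mathsf B_\rho$.

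We can therefore construct $R\supseteq S\setminus T$ whose conditional law given $S$ is $\mathsf B_\rho$. This $R$ is independent of $S$, and $S\setminus R\subseteq T$. Together with (A.3), this proves the theorem. □

## B Proofs of the Statistical Results

### B.1 Preliminaries

Let $\Omega=\Theta\times\mathbb R^K\times2^{[K]}$ be the scenario space. By Assumption 3.1, the relation "$\omega$ explains $y$" is closed. So is the symmetric set $\mathcal C\subseteq\Omega^2$ of conflicting pairs. We use four facts.

**Enlargement.** In Assumption 3.2, it suffices that $S$ be dominated by $\mathsf B_\eta$. Enlarge $S$ by a random kernel that depends only on $S$. The conditional noise law becomes a mixture of laws in $\mathcal N$ and remains in $\mathcal N$.

**Linear-programming duality.** For $c:2^{[K]}\to[0,\infty)$,

$$
\max_{A\ q\text{-spread}}\mathbb Ec(A)=\min\Big\{\sum_Jw_Jq^{|J|}:\ w\ge0,\ \sum_{J\subseteq A}w_J\ge c(A)\text{ for all }A\Big\}.\tag{B.1}
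$$

The dual of the right side maximizes over subprobability laws, because the constraint for $J=\varnothing$ bounds the total mass. Missing mass can be placed on the empty set.

**Kantorovich duality** (Villani, 2009, Theorems 4.1 and 5.10). For a law $Q$ on a Polish space and a closed set $\mathcal C$ of pairs, the maximum probability of $\mathcal C$ over couplings of $Q$ with itself is attained. It equals the infimum of $Qf+Qg$ over bounded continuous $f,g$ with $f(\omega)+g(\omega')\ge\mathbf 1_{\mathcal C}(\omega,\omega')$.

**Minimax theorem** (Sion, 1958). Infimum and supremum commute for a separately continuous bi-affine function on two convex sets, one of which is compact.

### B.2 Validity

*Proof of Theorem 5.1.* The region $\mathcal R(y)$ is compact. By (4.1), no two of its points are at distance $2\delta$ or more, so its diameter is less than $2\delta$. Its endpoints are measurable, because $\{h\le1\}$ is compact and explanation is a closed relation.

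The true scenario $(\theta,\xi,S)$ explains $Y$. By Markov's inequality and (4.2),

$$
\mathbb P\{h(\theta,\xi,S)>1\}\le\mathbb E\sum_{J\subseteq S}w_\theta(J)\le\sum_Jw_\theta(J)q^{|J|}\le c.
$$

Outside this event, the region contains the target and the midpoint has error less than $\delta$. □

### B.3 Duality and completeness

*Proof of Theorem 5.2(a).* For any certificate of cost $c$, the preceding calculation gives $\mathbb Eh\le c$ for each member of a witness. By (4.1), the strength of the witness is at most $c$.

For the converse, let $\mathcal Q$ be the set of scenario laws satisfying the two conditions in Section 4.2. Equivalently,

$$
\mathbb E f(\theta)\big(\mathbf 1\{J\subseteq A\}-q^{|J|}\big)\le0,\qquad
\mathbb E f(\theta)\mathbf 1\{A=J\}\Big(g(x)-\sup_{P\in\mathcal N}Pg\Big)\le0
$$

for all $J$, all continuous $f\ge0$, and all bounded continuous $g$. For this equivalence, note that $\mathcal N$ is an intersection of weakly closed half-spaces. Countably many suffice, because the space of laws is separable and metrizable.

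Thus $\mathcal Q$ is convex and weakly closed. Its noise marginals belong to the tight family $\mathcal N$, so it is compact.

Let $\mathcal H$ be the convex set of bounded continuous $h$ satisfying $h(\omega)+h(\omega')\ge2\cdot\mathbf 1_{\mathcal C}(\omega,\omega')$ for all pairs. Such functions are nonnegative. Put

$$
v=\inf_{h\in\mathcal H}\max_{Q\in\mathcal Q}Qh=\max_{Q\in\mathcal Q}\inf_{h\in\mathcal H}Qh.
$$

If $(f,g)$ is feasible in Kantorovich duality, symmetry of $\mathcal C$ gives $f+g\in\mathcal H$. Applying that duality to a maximizing $Q$ produces a witness of strength at least $v$.

It remains to show that $\Phi_\delta(q)\le v$. Fix $\gamma\in(0,1)$ and choose $h\in\mathcal H$ with $\max_QQh\le v+\gamma$. By tightness, there is a continuous $\chi:\mathbb R^K\to[\gamma,2]$ that equals $2$ outside a compact set and satisfies $\sup_{P\in\mathcal N}P\chi\le2\gamma$. The score $\widetilde h=h+\chi(x)$ satisfies (4.1), and $\{\widetilde h\le1\}$ is compact.

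Fix $\theta$ and define

$$
c_\theta(A)=\max_{P\in\mathcal N}\int\widetilde h(\theta,x,A)\,P(dx).
$$

Drawing a $q$-spread $A$ and then a maximizing noise law gives a member of $\mathcal Q$. Therefore $\mathbb Ec_\theta(A)\le v+3\gamma$ for every such $A$. Equation (B.1) supplies weights satisfying (4.2) at cost at most $v+3\gamma$. Let $\gamma\downarrow0$. □

*Proof of Theorem 5.2(b).* The upper bound follows from Theorem 5.1, since $\mathsf B_\eta$ is $\eta$-spread.

For the lower bound, take a witness $(\theta,x,A)$, $(\theta',x',A')$ of strength $\Phi_\delta(q_\eta)$. Draw $R,R'\sim\mathsf B_{\eta/2}$ independently of each other and of the witness. Define $\widetilde A,\widetilde A'$ by (5.2).

Given $\theta$, Theorem 5.3 shows that $A\setminus R$ is dominated by $\mathsf B_{\eta/2}$, because $600q_\eta\log(16/\eta)=\eta/2$. Since $R'$ is independent, $\widetilde A$ is conditionally dominated by $\mathsf B_\eta$.

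The law of $x$ given $(\theta,A,R,R')$ lies in $\mathcal N$. By convexity, so does its law given $(\theta,\widetilde A)$. Both conclusions also hold for the primed scenario.

We now construct reports. On the conflict event, $\widetilde A\cup\widetilde A'\supseteq A\cup A'$ implies that

$$
(x_i+E_i(\theta))\cap(x_i'+E_i(\theta'))\ne\varnothing\qquad(i\notin\widetilde A\cup\widetilde A').
$$

At these coordinates, let $Y_i=Y_i'$ be the least point of the intersection. Where just one modified scenario treats $i$ as valid, use the least point of that scenario's set for both reports. Where neither does, use zero. Off the conflict event, put $Y_i=x_i+\min E_i(\theta)$ and $Y_i'=x_i'+\min E_i(\theta')$. These choices are measurable because the graphs of the $E_i$ are compact.

By enlargement, the law of $Y$ given $\theta$ and the law of $Y'$ given $\theta'$ are admissible at rate $\eta$. Run any rule on both reports with the same random seed. On the conflict event, the outputs coincide and the targets differ by at least $2\delta$. At least one output then has error at least $\delta$. The two error probabilities sum to at least $\Phi_\delta(q_\eta)$, and each is at most the rule's worst-case error. □

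### B.4 Noise and blocking sets

*Proof of Proposition 5.4.* For the right inequality, condition on $S$ and on the component of the noise mixture. The events $|\xi_i|>zs_i$ are independent and have probability at most $2e^{-z^2/2}=\eta$. Adding these indices to $S$ gives a set dominated by $\mathsf B_{3\eta}$. Every other report lies in $E_i(\theta)+[-zs_i,zs_i]$.

For the left inequality, we turn interval reports into Gaussian reports. Let $\varphi_i$ be the density of $\mathsf N(0,s_i^2)$. Add to report $i$ an independent variable $\Xi_i$ with density proportional to

$$
\sup_{|b|\le\eta s_i}\varphi_i(\,\cdot+b).
$$

The normalizing constant is $1+2\eta/\sqrt{2\pi}\le1+\eta$.

A valid interval report has the form $e_i+b_i$, with $e_i\in E_i(\theta)$ and $|b_i|\le\eta s_i$. Given the original data and invalid set, $b_i+\Xi_i$ has density at least $(1-\eta)\varphi_i$. We can therefore realize it as a fresh Gaussian variable unless a fresh Bernoulli$(\eta)$ coin declares a failure. The perturbed archive has Gaussian noise independent of its invalid set, and that set is dominated by $\mathsf B_{2\eta}$. Any rule for the noisy archive thus gives a randomized rule for the interval archive with no larger worst-case error. □

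*Proof of Theorem 5.5.* By (B.1), some $q_\eta$-spread set $I$ is $2\delta$-blocking with probability $\phi_{2\delta}(q_\eta)$. Let $\mu_I$ be a surface showing this when $I$ blocks, and zero otherwise. When $I$ blocks, the scenarios $(0,0,I)$ and $(\mu_I,0,\varnothing)$ conflict, since both explain $(\mu_I(m_i))_i$. They form a witness, so Theorem 5.2 gives the lower bound.

For the upper bound, take weights attaining $\phi_\delta(2\sqrt\eta)$ and define the increasing function

$$
H(A)=\sum_Jw_J\,\eta^{|J|/2-|A\cap J|}.
$$

For $S\sim\mathsf B_\eta$,

$$
\mathbb EH(S)=\sum_Jw_J\{\sqrt\eta+(1-\eta)\sqrt\eta\}^{|J|}\le\phi_\delta(2\sqrt\eta).
$$

Accept $\mu$ if $H(O_\mu)<1$, where $O_\mu=\{i:|y_i-\mu(m_i)|>\beta_i\}$. The accepted pairs $(\mu,y)$ form a closed set, being the finite union of the sets $\{O_\mu\subseteq A\}$ with $H(A)<1$. The true surface has $O_\mu\subseteq S$, so it is rejected with probability at most $\mathbb EH(S)$.

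Suppose that accepted surfaces satisfy $\mu(m_\star)-\mu'(m_\star)\ge2\delta$. Then $(\mu-\mu')/2\in\mathcal F$ shows that $I=O_\mu\cup O_{\mu'}$ is $\delta$-blocking. Every $J\subseteq I$ has $|O_\mu\cap J|+|O_{\mu'}\cap J|\ge|J|$. The arithmetic–geometric mean inequality gives

$$
H(O_\mu)+H(O_{\mu'})\ge2\sum_{J\subseteq I}w_J\ge2,
$$

a contradiction. The accepted targets thus form a compact set of diameter less than $2\delta$. Return the midpoint of its convex hull. □

### B.5 Calibration and examples

*Proof of Corollary 5.6.* Release exactly when no label is invalid, using a certificate of cost at most $\varepsilon$ at rate $q$. If $\eta\le q$, Theorem 5.1 bounds the error probability by $\varepsilon$. If $\eta>q$, the release probability is at most $e^{-nq}\le\varepsilon$.

Conversely, take $\eta=1/(2n)$. No label is invalid with probability at least $1/2$, independently of the archive. The estimator used on this event must have worst-case error at most $2\varepsilon$. Theorem 5.2 gives $\Phi_\delta(q_\eta)\le4\varepsilon$. □

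*Proof of Proposition 6.1.* (a) One complete chain identifies the target, and removing one study from every chain leaves it unidentified. This gives the first two claims.

Choose one study uniformly and independently from each chain. The resulting set is $1/\ell$-spread. It is $1$-blocking: give treatments mean zero before the chosen comparison and mean one after it. Hence $\phi_1(q)=1$ for $q\ge1/\ell$, and Theorem 5.5 applies.

(b) Write $\ell=2k+1$ and give the first endpoint mean zero. Construct $\theta$ by choosing, independently in each chain, a uniform set of $k$ comparisons with difference one. All other differences are zero. Construct $\theta'$ by changing one uniformly chosen zero to one in each chain. The targets differ by one.

Let $A$ contain the first study of each changed comparison, and let $A'$ contain the second. Both scenarios explain the report in which the first study agrees with $\theta'$ and the second agrees with $\theta$. Given either world, the changed comparisons are independent across chains and uniform among $k+1$ positions. This is a witness of strength one at rate $1/(k+1)=2/(\ell+1)$, so Theorem 5.2(a) gives the first claim.

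Now let failures be independent with $\eta=(\log\ell)/(8\ell)$. Keep the chains in which every duplicate pair agrees, and return the median of their totals. A chain has no invalid study with probability

$$
(1-\eta)^{2\ell}\ge e^{-4\eta\ell}=\ell^{-1/2}.
$$

Such a chain is kept and is correct. A kept chain can be wrong only if both studies of some comparison are invalid. This has probability at most

$$
\ell\eta^2=\frac{(\log\ell)^2}{64\ell}<\ell^{-1/2}.
$$

By the law of large numbers, the chains with no invalid study outnumber those with an invalid duplicate pair, with probability tending to one as $r\to\infty$. On that event the median is exact, whatever the invalid studies report. □
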